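# ON THE LEAST WORK OF GRADIENT METHODS WITH NESTED SAMPLES OF VARIABLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Restoration and other variable sample size methods try to save work by using small samples far from a solution. We determine how much they can save in the worst case on smooth nonconvex problems, when the samples are initial segments of one i.i.d. sequence, the directions are projected gradients, and the steplengths are bounded above and away from zero. Let $n$ be the dimension, $\varepsilon$ the tolerance, $\sigma^2\le 1$ a bound on the variance of the sample gradients, and $\underline N\le\infty$ the sample size required by the stopping test. Suppose that $\ell=\log(n/(\sigma\varepsilon))$ is at most a small multiple of $\min\{1/\varepsilon,n^{1/3}\}$. We construct a problem on which, with probability at least $0.9$, every schedule needs a constant times $\varepsilon^{-2}\min\{\underline N,n/(\varepsilon^2\ell)\}$ sample gradients. The schedule may be nonmonotone and may depend on the whole sample. A constant sample size attains this bound up to logarithmic factors, and up to a constant factor if $\sigma\le(\varepsilon/n)^a$ for a fixed $a>0$. In the latter regime, an $\varepsilon$-stationary point of the expectation costs $\Theta(n\varepsilon^{-4}/\log(1/\sigma))$ sample gradients.

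## 1. Introduction

The subject of this paper is the problem

$$\text{Minimize } f(x)\equiv E[g(x,\xi)] \text{ subject to } x\in\Omega, \tag{1}$$

in which $\Omega\subseteq\mathbb R^n$ is closed and convex and the functions $g(\cdot,\xi)$ are smooth but possibly nonconvex. Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, write

$$f_N(x)=\frac1N\sum_{i=1}^N g(x,\xi^i),\qquad f_\infty=f.$$

These samples are *nested*: each of them is an initial segment of the same sequence. A variable sample size method uses $f_{N_k}$ at iteration $k$, and $\{N_k\}$ is its *schedule*.

Birgin, Krejić, and Martínez [5], extending [14], generate the schedule by Inexact Restoration (IR). Their sample size may go up or down, and their implementation tries to return to a very small sample at every iteration. It stops at a point that is $\varepsilon$-stationary for some $f_N$ with $N\ge\underline N$. In most of their experiments it is cheaper than the Projected Gradient (PG) method applied to $f_{\underline N}$, in one case by a factor above fifty. It is natural to ask how much of this saving can be guaranteed, by IR or by any better rule for choosing $N_k$.

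Upper complexity bounds for IR with inexact evaluations are given in [4, 6, 18], and other schedules are analyzed in [13, 17, 19]. If a new sample is drawn at every iteration, $O(\varepsilon^{-2}+\sigma^2\varepsilon^{-4})$ sample gradients give an $\varepsilon$-stationary point of $f$ in the unconstrained case [12]. Lower bounds for that kind of sampling appear in [3, 9]. They do not grow with $n$, and they are at most of order $\varepsilon^{-2}$ when $\sigma\le\varepsilon$.

When samples are reused, the iterates depend on them, and one usually appeals to uniform convergence of $\nabla f_N$ [11, 16]. For nonsmooth convex problems, the gradient method on one fixed sample is known to need a sample size that grows with $n$ [2, 20], in fact linearly [7, 15]; see also [1]. Those results concern function values and a single sample. To our knowledge, no comparable lower bound has been published for the total work of a method that is free to vary the sample size.

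Our main result is such a bound. Put

$$\ell=\log\frac{n}{\sigma\varepsilon},\qquad N^*=\frac{n}{\varepsilon^2\ell}. \tag{2}$$

Consider gradient steps on nested samples, with steplengths bounded above and away from zero, and let $\ell$ be at most a small multiple of $\min\{1/\varepsilon,n^{1/3}\}$. Theorem 3.1 gives a problem on which, with probability at least $0.9$, every schedule must spend a constant times $\varepsilon^{-2}$ iterations on samples whose size is at least a constant times $\min\{\underline N,N^*\}$. Theorem 4.1 gives an upper bound that matches it up to logarithmic factors, and up to a constant when $\sigma\le(\varepsilon/n)^a$.

This has two consequences. First, as long as $\underline N\le N^*$, no schedule improves the worst case of PG by more than a constant factor. Second, a small variance helps only logarithmically. For example, take $\sigma=\varepsilon$ and let $n$ be a fixed positive power of $1/\varepsilon$. Fresh samples then reach an $\varepsilon$-stationary point of $f$ with $O(\varepsilon^{-2})$ sample gradients, while the best nested schedule needs $\Theta(n\varepsilon^{-4}/\log(1/\varepsilon))$.

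The example contains one trap for each dyadic range of sample sizes. Once a size in that range is used, the iterate records part of the sample. Shortly afterwards the record raises barriers that stop all sizes in the range and that $f$ hardly sees. The main difficulty is that a nonmonotone schedule may try to spoil the record by inserting very small or very large samples. We overcome it by detecting exactly the iteration at which a range is first used.

Several ingredients are borrowed. Writing the sample into the iterate through a small linear term comes from [2, 15, 20], and representing sets by well separated unit vectors comes from [10]. Rare elements with large gradients are used in [3]. The record is kept in a count-min sketch [8]. The upper bound is a standard chaining argument, arranged so as to retain the dependence on $\sigma$.

Section 2 describes the methods under study. Section 3 proves the lower bound. Section 4 proves the upper bound and compares the two. Section 5 discusses the scope of the results.

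**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown. For $\nu\in\mathbb R^m$ and $S\subseteq[m]$, we put $\nu(S)=\sum_{w\in S}\nu(w)$.

## 2. Nested-sample gradient algorithm

For $1\le N\le\infty$, define
$$d_N(x)=P_\Omega(x-\nabla f_N(x))-x.$$
The following scheme leaves the schedule entirely unspecified.

**Algorithm 2.1.** The data are $x_0\in\Omega$, $\kappa\ge1$, $\varepsilon\in(0,1/3]$, $\underline N\in\{1,2,\dots,\infty\}$, and the sequence $\xi^1,\xi^2,\dots$. Set $k\leftarrow0$.

**Step 1** (Stopping test). If $\|d_N(x_k)\|_\infty\le\varepsilon$ for some $N$ with $\underline N\le N\le\infty$, set $k_*=k$ and stop.

**Step 2** (Sample size). Choose a positive integer $N_k$.

**Step 3** (Gradient step). Choose $\alpha_k>0$ and $\tau_k\in(0,1]$ with $1/\kappa\le\tau_k\alpha_k\le\kappa$, and compute
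$$x_{k+1}=x_k+\tau_k\big[P_\Omega(x_k-\alpha_k\nabla f_{N_k}(x_k))-x_k\big].$$
Set $k\leftarrow k+1$ and return to Step 1.

A *run* is any sequence of admissible choices. Its *work* is
$$W=\sum_{k<k_*}N_k,$$
with $W=\infty$ if the run does not stop.

**Remark.** The choices may depend on $g$ and on the entire sequence $\{\xi^i\}$. Function values, rejected trials, and the stopping test are free of charge. These conventions only strengthen a lower bound, and our upper bound will use an implementable test.

On nested samples, the IR algorithm of [5] with the directions of [5, Lemma 3.2], or with those of its numerical experiments, produces steps of the above form. By [5, Lemma 3.4], $\kappa$ depends only on the line search parameters and the Lipschitz constant of the gradients. The feasibility measure, the restoration phase, and the merit function serve to select $N_k$. The "total effort" reported in [5] is at least $W/\underline N$.

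## 3. Lower complexity bound

Fix $\sigma\in(0,1]$. We denote by $\mathcal P=\mathcal P(n,\sigma,\underline N)$ the class of problems (1), with initial point $x_0$, that have the following properties.

**Assumption A1.** *For every $\xi$, the gradient of $g(\cdot,\xi)$ is $1$-Lipschitz on $\mathbb R^n$. Both $g(x_0,\xi)$ and $\nabla g(x_0,\xi)$ are integrable.*

**Assumption A2.** *$E[f_{\underline N}(x_0)-\inf_\Omega f_{\underline N}]\le1$.*

**Assumption A3.** *$E\|\nabla g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x\in\mathbb R^n$.*

Assumption A2 implies $f(x_0)-\inf_\Omega f\le1$, and it reduces to this usual condition when $\underline N=\infty$.

Throughout this section we suppose that

$$\ell\le c_0\min\{1/\varepsilon,\,n^{1/3}\}, \tag{3}$$

where $c_0>0$ is small and depends only on $\kappa$. Since $\ell>1$, condition (3) implies $\varepsilon\le c_0$ and $n\ge c_0^{-3}$.

### 3.1. Parameters

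Take $\Omega=\mathbb R^n$ and $x_0=0$. We will build a function $g$ that satisfies A1 and A2 with an absolute constant $C_0\ge1$ in place of $1$. The example will be $g/K$, where

$$K=C_0\kappa,\qquad \delta=K\varepsilon,\qquad t_{\min}=1/(\kappa K).$$

Until Theorem 3.1, $f_N$ denotes the sample average of the unscaled function $g$. A run on $g/K$ then has the form

$$x_{k+1}=x_k-t_k\nabla f_{N_k}(x_k),\qquad t_k\in[t_{\min},1]. \tag{4}$$

We use constants $c_1,c_2,c_0\in(0,1)$, chosen in this order and depending only on $\kappa$. Put

$$\Lambda=\lceil n/(\sigma\varepsilon)\rceil,\quad r_0=\Lambda^3,\quad m=\Lambda^7,\quad q=\lceil8\log_2\Lambda\rceil,\quad R=c_1n/\ell.$$

Let $J\ge0$ be the largest integer with $2^J\le\max\{1,c_2\min\{\underline N,N^*\}\}$. Then

$$\tfrac12c_2\min\{\underline N,N^*\}\le2^J\le n/\varepsilon^2\le\Lambda^2,\qquad J\le3\ell. \tag{5}$$

For $j=1,\dots,J$, *level* $j$ will obstruct the sample sizes in $[M_j/2,M_j)$, where $M_j=2^j$. Its parameters are

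$$p_j=\min\Big\{1,\frac{R}{M_j}\Big(2^{(j-J)/2}+\frac1J\Big)\Big\},\qquad R_j=p_jM_j,\qquad B_j=\frac{16\delta}{p_j},$$

$$b_j=\lceil960R_j/t_{\min}\rceil,\qquad n_j=\lceil32R_j\log m\rceil .$$

Finally, let
$$Q=2\delta+\sum_jB_j,\qquad \rho_j=10\sqrt{QB_j}.$$
If $J=0$, all sums over $j$ are empty. For small $c_0$ we have $\delta\le1$, $\Lambda\ge160/t_{\min}$, and $R_j\ge\min\{2,R/J\}=2$.

The first lemma says that the levels fit into the available dimension and the available time.

**Lemma 3.1.** *If $c_1$ is small enough, then*
$$1+\sum_j(qb_j+1+n_j)\le n. \tag{6}$$
*Given $c_1$ and $\omega\in(0,1]$, if $c_2$ and $c_0$ are small enough, then*
$$J\ell+\frac1\delta\Big(Q+\sum_j\rho_j\Big)\le\frac{\omega}{\delta^2}. \tag{7}$$

*Proof.* We have $\sum_jR_j\le5R$. Hence the sum in (6) is at most an absolute constant times $\ell R/t_{\min}=c_1n/t_{\min}$, which proves (6).

For $J=0$ the left side of (7) equals $2$, and the claim is clear. Let $J\ge1$ and put $X=2^J/R$, so that $X\le c_2/(c_1\varepsilon^2)$. From $1/p_j\le1+2^{(j-J)/2}X$ we get
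$$\sum_jp_j^{-1}\le J+4X,\qquad\sum_jp_j^{-1/2}\le J+7\sqrt X.$$
Consequently,
$$Q/\delta\le2+16J+64X,\qquad \sum_j\rho_j/\delta\le40\sqrt{Q/\delta}\,(J+7\sqrt X). \tag{8}$$
The left side of (7) is therefore at most an absolute constant times $\ell^2+X\le(c_0^2+c_2/c_1)K^2/\delta^2$. □

The value of $\omega$, which depends only on $\kappa$, will be fixed in the proof of Theorem 3.1. In any case, (6) and (7) give
$$Q\le1/\delta,\qquad \sum_j\rho_j\le1/\delta,\qquad \sum_jqb_j\le n,\qquad 2\sum_jR_j\le n.$$

### 3.2. The sample and its sketch

Let $\xi=(\xi_1,\dots,\xi_J)$ have independent components. The component $\xi_j$ equals $0$ with probability $1-p_j$, and equals each *label* $w\in[m]$ with probability $p_j/m$.

Fix a level $j$. We omit the index $j$ from the following objects when no confusion can arise.

- $w_1,w_2,\dots$ are the successive nonzero terms of $\xi_j^1,\xi_j^2,\dots$. They are independent and uniform on $[m]$.
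- $r(N)$ is the number of nonzero terms among $\xi_j^1,\dots,\xi_j^N$.
- $\pi_r(w)$ is the fraction of $w_1,\dots,w_r$ that equal $w$.
- $\mu_N(w)$ is the fraction of $\xi_j^1,\dots,\xi_j^N$ that equal $w$, and $\mu_\infty(w)=p_j/m$.

Thus $\mu_N=(r(N)/N)\pi_{r(N)}$, and $\mu_N=0$ if $r(N)=0$.

Let $I_j$ be the set of integers in $[R_j/4,2R_j]$, and let $\mathcal S_j$ be the family of subsets of $[m]$ whose cardinality lies in $I_j$. Define
$$Y_N=\sum_jB_j\max_{S\in\mathcal S_j}\mu_{j,N}(S).$$

Each level also has $q$ maps $h_1,\dots,h_q:[m]\to[b_j]$. The *bucket* of $w$ in row $i$ is $\mathcal C_i(w)=\{w':h_i(w')=h_i(w)\}$.

All the probability needed for the lower bound is contained in the next lemma. Its proof uses Doob's inequality for reverse submartingales in the following form. If $\bar Z_r$ is the average of the first $r$ terms of a bounded i.i.d. sequence of vectors, and $\Psi\ge0$ is convex, then

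$$\Pr\Big[\sup_{r\ge r_1}\Psi(\bar Z_r)>\lambda\Big]\le\frac{E\,\Psi(\bar Z_{r_1})}{\lambda}. \tag{9}$$

**Lemma 3.2.** *If $c_2$ and $c_0$ are small enough, then $EY_{\underline N}\le\delta/100$. Moreover, the maps $h_i$ can be fixed so that, with probability at least $0.9$, properties* (E1)–(E3) *hold at every level and* (E4) *holds.*

(E1) *$p_jN/2\le r(N)\le2p_jN$ for all $N\ge M_j/2$.*

(E2) *The labels $w_1,\dots,w_{r_0}$ are distinct.*

(E3) *Every $w\in[m]$ has a row $i$ such that $\pi_r(\mathcal C_i(w)\setminus\{w\})\le6/b_j$ for all $r\le r_0$, and $\pi_r(\mathcal C_i(w))\le6/b_j$ for all $r>r_0$.*

(E4) *$Y_N\le\delta/2$ whenever $\underline N\le N\le\infty$.*

*Proof.* For $S\in\mathcal S_j$, the Cauchy–Schwarz inequality gives
$$\mu_N(S)\le2R_jp_j/m+\sqrt{2R_j}\,\|\mu_N-\mu_\infty\|.$$
Also, $E\|\mu_N-\mu_\infty\|^2\le p_j/N$. Hence, for $\underline N\le N\le\infty$,
$$EY_N\le\frac{32\delta}{m}\sum_jR_j+16\delta\sum_j\sqrt{2M_j/N}\le\delta\Big(\frac{16n}{m}+80\sqrt{c_2}\Big)\le\frac{\delta}{100}.$$
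The quantity $Y_\infty$ is deterministic, and $Y_N$ is a nonnegative convex function of an average. By (9), (E4) fails with probability at most $0.02$.

Property (E1) is certain if $p_j=1$. Otherwise $R_j\ge R/J$, and (9), applied to $(r(N)/N-p_j)^2$, bounds the probability of failure by $8/R_j\le8J/R$. Property (E2) fails with probability at most $r_0^2/m=1/\Lambda$.

For (E3), choose all the values $h_i(w)$ uniformly, independently of each other and of the sample. First condition on the maps. By (9) and a union bound over the buckets $\mathcal C$ of all rows,
$$\sup_{r\ge r_0}\big|\pi_r(\mathcal C)-|\mathcal C|/m\big|\le1/b_j\quad\text{for all }\mathcal C, \tag{10}$$
except with probability at most
$$\sum_{\mathcal C}\frac{|\mathcal C|}{m}\,\frac{b_j^2}{r_0}=\frac{qb_j^2}{r_0}\le\frac1\Lambda.$$

Next condition on a sample that satisfies (E2), and fix $w$ and $i$. The events $h_i(w')=h_i(w)$, for $w'\ne w$, are independent and have probability $1/b_j$. Each of the inequalities
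$$|\mathcal C_i(w)|-1\le4m/b_j,\qquad\max_{r\le r_0}\pi_r(\mathcal C_i(w)\setminus\{w\})\le4/b_j \tag{11}$$
fails with probability at most $1/4$. For the first this is Markov's inequality. For the second it is (9); if $w$ occurs among $w_1,\dots,w_{r_0}$, one indicator is replaced by zero, which only lowers the averages.

The rows are independent. So, except with probability $m2^{-q}\le1/\Lambda$, every $w$ has a row satisfying (11). Together with (10) and $m\ge b_j$, this gives (E3).

The total probability of failure is at most $0.02+8J^2/R+3J/\Lambda$. By (3) and (5), this is below $0.1$ for small $c_0$. By Fubini's theorem, the same bound holds for some fixed choice of the maps. □

We fix such maps. Define the linear map $A:\mathbb R^m\to\mathbb R^{q\times b_j}$ and, for $u\in\mathbb R^{q\times b_j}$, the vector $\hat u\in\mathbb R^m$ by

$$(A\nu)_{i,i'}=\nu(h_i^{-1}(i')),\qquad \hat u(w)=\Lambda\min_{1\le i\le q}u_{i,h_i(w)}.$$

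Let $\gamma=t_{\min}/(40M_j)$. We say that $S\in\mathcal S_j$ is *separated at* $u$ if
$$\min_{w\in S}\hat u(w)-\max_{w\notin S}\hat u(w)>5\gamma.$$

The following lemma is the reason why other sample sizes cannot spoil the record. Because the samples are nested, any mixture of them weights the labels monotonically. The weight drops exactly where one of the samples in the mixture ends.

**Lemma 3.3.** *Suppose that* (E1)–(E3) *hold. Let*
$$u=\Lambda^{-1}A\sum_N\lambda_N\mu_N+e,$$
*where the sum runs over finitely many positive integers, $\lambda_N\ge0$, $\sum_N\lambda_N\le1$, and $\|e\|_\infty\le2\Lambda^{-4}$.*

(a) *Every set separated at $u$ equals $\{w_1,\dots,w_{r(N)}\}$ for some $N$ with $\lambda_N>0$ and $r(N)\in I_j$.*

(b) *If $\lambda_N\ge t_{\min}$ and $r(N)\in I_j$, then $\{w_1,\dots,w_{r(N)}\}$ is separated at $u$.*

*Proof.* Let $\nu=\sum_{N:\,r(N)\le r_0}\lambda_N\mu_N$. We first show that
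$$\|\hat u-\nu\|_\infty\le\gamma. \tag{12}$$
The term $e$ changes each entry of $\hat u$ by at most $2\Lambda^{-3}$. This is at most $\gamma/2$, since $M_j\le\Lambda^2$ and $\Lambda\ge160/t_{\min}$. It thus suffices to prove $0\le\hat u(w)-\nu(w)\le\gamma/2$ when $e=0$.

The lower bound holds because $w$ belongs to each of its buckets. For the upper bound, take the row $i$ given by (E3). A size $N$ contributes to the excess over $\nu(w)$ the amount $\lambda_N\mu_N(\mathcal C_i(w)\setminus\{w\})$ if $r(N)\le r_0$, and $\lambda_N\mu_N(\mathcal C_i(w))$ otherwise.

If $N\ge M_j/2$, then (E1) and (E3) bound this contribution by $12\lambda_Np_j/b_j\le\lambda_N\gamma/2$. If $N<M_j/2$, then $r(N)\le r(M_j/2)\le R_j<r_0$. In that case the number of labels $w_1,\dots,w_{r(N)}$ in $\mathcal C_i(w)\setminus\{w\}$ is at most $6R_j/b_j<1$, so the contribution is zero. This proves (12).

By (E2), $\nu$ vanishes outside $\{w_1,\dots,w_{r_0}\}$, and
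$$\nu(w_r)-\nu(w_{r+1})=\sum_{N:\,r(N)=r}\frac{\lambda_N}{N}\ge0\qquad(r<r_0). \tag{13}$$

If $S$ is separated, (12) shows that $\nu$ is strictly larger on $S$ than on its complement. With $r=|S|<r_0$, it follows that $S=\{w_1,\dots,w_r\}$ and that (13) is positive. This proves (a).

Under the hypothesis of (b), (E1) implies $N\le4M_j$. Hence (13) is at least $t_{\min}/(4M_j)=10\gamma$ for $r=r(N)$, and (12) completes the proof. □

### 3.3. The objective function

For each level, choose unit vectors $v_S\in\mathbb R^{n_j}$, $S\in\mathcal S_j$, such that
$$\langle v_S,v_{S'}\rangle<1/2\quad\text{for }S\ne S'.$$
Normalized random sign vectors have this property with positive probability. Indeed, there are fewer than $m^{4R_j}$ pairs, and by Hoeffding's inequality each pair fails with probability at most $\exp(-n_j/8)\le m^{-4R_j}$.

Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le2$.

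The variable $x$ consists of a scalar $s$ and, for each level, a block
$$(u_j,z_j,y_j)\in\mathbb R^{q\times b_j}\times\mathbb R\times\mathbb R^{n_j}.$$
By (6) these fit into $\mathbb R^n$. The function will not depend on the remaining coordinates. It has five parts.

*The slope.* Let $G(s)=0$ for $s\ge2/\delta$, and let $G'(s)=-2\delta\min\{1,2-\delta s\}$ for $s\le2/\delta$. Then $G\ge0$, $G(0)=3$, and $G'(s)=-2\delta$ for $s\le1/\delta$.

*The sketch.* This is the term $\frac12\|u_j-a_j(\xi_j)\|^2$. Here $a_j(0)=0$ and $a_j(w)=\Lambda^{-1}A\mathbf 1_w$, where $\mathbf 1_w$ is the $w$th unit vector of $\mathbb R^m$.

*The trigger.* Let $\Gamma_j^0(u)=v_S$ if $S$ is the only set separated at $u$, and let $\Gamma_j^0(u)=0$ in all other cases. Fix a $C^\infty$ probability density supported in $[-1,1]$, and rescale it to $[-\Lambda^{-4},\Lambda^{-4}]$. Let $\Gamma_j$ be the convolution of $\Gamma_j^0$ with this density in every coordinate. Then $\|\Gamma_j\|\le1$. For large $\Lambda$, all partial derivatives of order at most two of its components are bounded by $\Lambda^9$. With $\eta_1=\Lambda^{-30}$ and $\eta_2=\Lambda^{-80}$, put

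$$U_j(u,z,y)=-\eta_1\|\Gamma_j(u)\|^2\sin z-\eta_2\Big[1-\chi\Big(\frac{z}{t_{\min}\eta_1}\Big)\Big]\langle\Gamma_j(u),\sin y\rangle,$$

where $\sin y$ is taken componentwise. By the product rule, the functions multiplying $\eta_1$ and $\eta_2$ have partial derivatives of order at most two bounded by $\Lambda^{20}$ and $\Lambda^{74}$, respectively. There are at most $\Lambda$ variables, so

$$|U_j|,\ \|\nabla U_j\|,\ \|\nabla^2U_j\|\le\Lambda^{-4}. \tag{14}$$

*The amplifier.* This is the term $-H_j(\|y_j\|)$, where $H_j(0)=0$ and
$$H_j'(\varrho)=\min\{\varrho,\ \delta,\ \max\{0,\rho_j-\varrho\}\}.$$
In particular, $0\le H_j\le\delta\rho_j$.

*The barriers.* Let $\psi(y)=\chi(2-4\|y\|)$. This function equals $1$ for $\|y\|\le1/4$, vanishes for $\|y\|\ge1/2$, and satisfies $\|\nabla\psi\|\le8$. The norm of its Hessian is bounded by an absolute constant $C_\psi$. Put

$$\beta_j(y,w)=\sum_{S\in\mathcal S_j:\ w\in S}\psi(y/\rho_j-v_S),\qquad F(x,\xi)=Q\big(\sin(s/Q)-1\big)\sum_jB_j\beta_j(y_j,\xi_j).$$

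The functions $\psi(y/\rho_j-v_S)$, $S\in\mathcal S_j$, have disjoint supports, none of which contains $0$. Hence $0\le\beta_j\le1$. Note that $\beta_j(y,0)=0$.

We now define

$$g(x,\xi)=G(s)+\sum_j\Big[\tfrac12\|u_j-a_j(\xi_j)\|^2+U_j(u_j,z_j,y_j)-H_j(\|y_j\|)\Big]+F(x,\xi). \tag{15}$$

Let $\bar\beta_{j,N}(y)$ be the average of $\beta_j(y,\xi_j^i)$ over $i\le N$, or its expectation if $N=\infty$. For every $x$ with $s\le1/\delta$,

$$\frac{\partial f_N}{\partial s}(x)=-2\delta+\cos(s/Q)\sum_jB_j\bar\beta_{j,N}(y_j). \tag{16}$$

Since the supports are disjoint, we also have, for every $x$,

$$0\le\sum_jB_j\bar\beta_{j,N}(y_j)\le Y_N. \tag{17}$$

The next lemma verifies the assumptions. Its constant $C_0$ does not depend on $K$, so the definition of $K$ is not circular.

**Lemma 3.4.** *There is an absolute constant $C_0\ge1$ such that* (15) *satisfies Assumptions* A1 *and* A2 *with $C_0$ in place of $1$. It also satisfies Assumption* A3.

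*Proof.* Integrability is clear, since $\xi$ takes finitely many values.

The derivative $G'$ is $2$-Lipschitz. The gradient of $H_j(\|y\|)$ is continuous and piecewise smooth. With $\varrho=\|y\|$, its Jacobian has eigenvalues $H_j''(\varrho)\in[-1,1]$ and $H_j'(\varrho)/\varrho\in[0,1]$, so it is $1$-Lipschitz. The brackets in (15) involve disjoint sets of variables. By (14), their sum has a $3$-Lipschitz gradient.

In the Hessian of $F$, the $(s,s)$ entry has absolute value at most $\sum_jB_j/Q\le1$. The $(s,y)$ block has squared norm at most $\sum_j(8B_j/\rho_j)^2\le1$. The $(y,y)$ part is block diagonal, with blocks of norm at most $2QB_jC_\psi/\rho_j^2=C_\psi/50$. This proves the assertion about A1.

Next, $\sum_j\|a_j(\xi_j)\|^2\le Jq/\Lambda^2\le n/\Lambda^2$, and so $f_N(0)\le4$. By (7), (14), and (17),
$$f_N(x)\ge-J\Lambda^{-4}-\delta\sum_j\rho_j-2QY_N\ge-2-2Y_N/\delta.$$
Lemma 3.2 now gives $E[f_{\underline N}(0)-\inf f_{\underline N}]\le7$.

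Finally, $\nabla g$ depends on $\xi$ only through the vectors $a_j(\xi_j)$ and through $\nabla F$, and these occupy different coordinates. We have
$$\|\nabla F\|^2\le Q^2+\sum_j(16QB_j/\rho_j)^2\le4Q^2\le4/\varepsilon^2. \tag{18}$$
For fixed $x$, at most one set $S\in\mathcal S_j$ is active at each level. The gradient $\nabla F(x,\xi)$ vanishes unless some $\xi_j$ belongs to the active set of its level, and this has probability at most $\sum_j2R_j/m\le n/m$. The variance is therefore at most $n/\Lambda^2+4n/(\varepsilon^2m)\le\sigma^2$. □

### 3.4. Behavior of an arbitrary run

From now on the sample is fixed and satisfies (E1)–(E4). The rest of the argument is deterministic, which is why it applies to schedules that know the sample.

Given a sequence (4), let $k_j$ be the first index $k$ at which the count $r(N_k)$ of level $j$ belongs to $I_j$, if there is one. The following lemma shows that the trap of level $j$ closes soon after $k_j$ and stays closed.

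**Lemma 3.5.** *There are numbers $T_j\le C_1(\ell+\rho_j/\delta)$, with $C_1$ depending only on $\kappa$, that have the following property. If $k\ge k_j+T_j$, then the block $y_j$ of $x_k$ satisfies*
$$B_j\bar\beta_{j,N}(y_j)\ge4\delta\quad\text{for all }N\in[M_j/2,M_j).$$

*Proof.* In this proof $(u_k,z_k,y_k)$ denotes the level-$j$ block of $x_k$. Let $S=\{w_1,\dots,w_{r(N_{k_j})}\}$. By (4) and (15),
$$u_{k+1}=(1-t_k)u_k+t_k\big[\Lambda^{-1}A\mu_{N_k}-\nabla_uU_j(u_k,z_k,y_k)\big].$$
By induction and (14), $u_k$ has the form required in Lemma 3.3, with $\|e\|_\infty\le\Lambda^{-4}$. Only the sizes $N_0,\dots,N_{k-1}$ can have positive weight, and for $k\ge1$ the weight of $N_{k-1}$ is at least $t_{\min}$.

Lemma 3.3 thus applies, with the same weights, to every point within $\ell_\infty$-distance $\Lambda^{-4}$ of $u_k$. On this cube, $\Gamma_j^0$ is identically $0$ if $k\le k_j$, and identically $v_S$ if $k=k_j+1$. Therefore
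$$\Gamma_j(u_k)=0\quad(k\le k_j),\qquad\Gamma_j(u_{k_j+1})=v_S.$$
It follows from (15) that $z_k=0$ and $y_k=0$ for $k\le k_j+1$, and that
$$z_{k_j+2}=t_{k_j+1}\eta_1,\qquad y_{k_j+2}=t_{k_j+1}\eta_2v_S.$$

If $z_k\in[t_{\min}\eta_1,\pi/2]$, the factor $1-\chi$ in $U_j$ and its derivative vanish at $z_k$. Then
$$z_{k+1}=z_k+t_k\eta_1\|\Gamma_j(u_k)\|^2\cos z_k\in[z_k,\pi/2],$$
because $\cos z_k\le\pi/2-z_k$. Hence $U_j$ does not act on $y_k$ for any $k\ge k_j+2$.

We claim that, for these $k$, we have $y_k=\varrho_kv_S$ with $0<\varrho_k\le\rho_j$. This holds for $k=k_j+2$, since $\eta_2\le\delta\le\rho_j/160$. Suppose that it holds for some $k$.

For $\theta\ge0$ and $S'\ne S$, we have $\|\theta v_S-v_{S'}\|^2\ge\theta^2-\theta+1\ge3/4$. So only the term of $\beta_j$ indexed by $S$ can be active near $y_k$. Since $\sin(s/Q)-1\le0$, its contribution to $-\nabla_yf_{N_k}(x_k)$ is $\zeta_kv_S$, where
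$$0\le\zeta_k\le16QB_j/\rho_j=0.16\rho_j,$$
and $\zeta_k=0$ if $\varrho_k\ge3\rho_j/4$. Thus $y_{k+1}=\varrho_{k+1}v_S$, with
$$\varrho_{k+1}=\varrho_k+t_k\big(H_j'(\varrho_k)+\zeta_k\big)\ge\varrho_k.$$
If $\varrho_k\ge3\rho_j/4$, then $\varrho_{k+1}\le\rho_j$ by the definition of $H_j$. Otherwise $\varrho_{k+1}\le0.91\rho_j+\delta<\rho_j$. This proves the claim.

While $\varrho_k<3\rho_j/4$, we have $\varrho_{k+1}\ge\varrho_k+t_{\min}\min\{\varrho_k,\delta\}$. Consequently $\varrho_k\ge3\rho_j/4$ for all $k\ge k_j+T_j$, where
$$T_j=2+\Big\lceil\frac{\log(1/(t_{\min}\eta_2))}{\log(1+t_{\min})}\Big\rceil+\Big\lceil\frac{\rho_j}{t_{\min}\delta}\Big\rceil\le C_1(\ell+\rho_j/\delta).$$

For such $k$ we have $\psi(y_k/\rho_j-v_S)=1$. If $M_j/2\le N<M_j$, then (E1) gives $r(N)\ge R_j/4$, and so
$$\bar\beta_{j,N}(y_k)=\mu_N(S)\ge\frac{\min\{r(N),|S|\}}{N}\ge\frac{R_j}{4M_j}=\frac{p_j}{4}.$$
Multiplying by $B_j=16\delta/p_j$ finishes the proof. □

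We can now count the iterations that must use large samples.

**Theorem 3.1.** *For every $\kappa\ge1$ there are $c_0,c>0$ with the following property. Let $\varepsilon\in(0,1/3]$, $\sigma\in(0,1]$, and $n$ satisfy* (3), *and let $1\le\underline N\le\infty$. Then there is an unconstrained problem in $\mathcal P(n,\sigma,\underline N)$ such that, with probability at least $0.9$, every run of Algorithm* 2.1 *that stops contains at least $c\varepsilon^{-2}$ iterations with $N_k\ge c\min\{\underline N,N^*\}$. On that event, every run satisfies*
$$W\ge\frac{c^2}{\varepsilon^2}\min\Big\{\underline N,\ \frac{n}{\varepsilon^2\log(n/(\sigma\varepsilon))}\Big\}.$$

*Proof.* By Lemma 3.4, $g/K$ defines a problem in $\mathcal P$. Suppose that (E1)–(E4) hold. By (16), (17), and (E4), at every point with $s\le1/\delta$ and for every $N\in[\underline N,\infty]$,
$$\frac1K\frac{\partial f_N}{\partial s}\le-\frac{3\delta}{2K}<-\varepsilon.$$
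No such point passes the stopping test. A run that stops therefore has a first index $\bar k\le k_*$ with $s_{\bar k}>1/\delta$.

For $k<\bar k$, (16) gives $|s_{k+1}-s_k|\le2\delta+\sum_jB_j=Q$. Call $k<\bar k$ a *climbing* iteration if $s_{k+1}>s_k$ and $\cos(s_k/Q)\ge1/2$. By (16), a climbing iteration advances $s$ by at most $2\delta$.

Consider the set
$$\mathcal V=[0,1/\delta]\cap\bigcup_{i\ge0}[2\pi iQ,\ 2\pi iQ+Q],$$
whose measure is at least $1/(2\pi\delta)$. It is covered by the intervals $[s_k,s_{k+1}]$ with $k<\bar k$ and $s_{k+1}>s_k$. If one of these intervals meets $\mathcal V$, then $|s_k-2\pi iQ|\le Q$ for some $i$. Since $\cos1>1/2$, that iteration is climbing. Hence there are at least $1/(4\pi\delta^2)$ climbing iterations.

Let $k$ be a climbing iteration with $N_k<2^J$. Then $N_k\in[M_j/2,M_j)$ for some level $j$. By (E1), $r(N_k)\in I_j$, so $k\ge k_j$. If $k\ge k_j+T_j$, Lemma 3.5 and (16) would give
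$$\frac{\partial f_{N_k}}{\partial s}(x_k)\ge-2\delta+\tfrac12\cdot4\delta=0,$$
contrary to $s_{k+1}>s_k$. Thus $k_j\le k<k_j+T_j$.

By (7), the number of such iterations is at most $\sum_jT_j\le C_1\omega/\delta^2$. Take $\omega=\min\{1,1/(8\pi C_1)\}$. Then at least $1/(8\pi K^2\varepsilon^2)$ iterations have $N_k\ge2^J$, and the theorem follows from (5). □

**Remark.** The example may have rare gradient errors of order $1/\varepsilon$, but the factor $n$ does not rely on them. Apply the construction with $\underline N=\lceil\varepsilon N^*\rceil$. For small $c_2$ and $c_0$, (8) gives $Q/K\le1/8$. By (18), the gradient errors of $g/K$ are then bounded by $1$ for all $x$ and $\xi$. With probability at least $0.9$, reaching an $\varepsilon$-stationary point of the expectation still requires work at least $c^2n/(\varepsilon^3\ell)$.

## 4. Upper complexity bound and comparison

In this section $\Omega$ is any closed convex set, the problem is any member of $\mathcal P$, and (3) is assumed only where stated. Define

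$$N^\sharp=\Big\lceil\frac{C_2\,n}{\varepsilon^2}\Big(\frac1{\log(2/\sigma)}+\sigma\log\frac1\varepsilon\Big)\Big\rceil, \tag{19}$$

where $C_2$ is a sufficiently large absolute constant. We first show that this sample size controls the gradient error on a ball that will contain the iterates.

**Lemma 4.1.** *For each fixed $N\ge N^\sharp$, with probability at least $0.95$,*
$$\|\nabla f_N(x)-\nabla f(x)\|\le\varepsilon/8\quad\text{whenever }\|x-x_0\|\le D\equiv8/\varepsilon.$$

*Proof.* We may assume that $N$ is finite. Put $L=\log(2/\sigma)$.

Let $Z$ be a centered random variable with $|Z|\le B$ and $EZ^2\le4\sigma^2$. For $0<\lambda\le L/B$,
$$E\exp(\lambda Z)\le1+\tfrac12\lambda^2\exp(\lambda B)\,EZ^2\le\exp(4\sigma\lambda^2).$$
So the average $\bar Z$ of $N$ independent copies exceeds $\theta/(\lambda N)+4\sigma\lambda$ with probability at most $\exp(-\theta)$. Taking $\lambda=\min\{L/B,\sqrt{\theta/(4\sigma N)}\}$ gives
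$$\Pr\Big[\bar Z>\frac{B\theta}{LN}+4\sqrt{\frac{\sigma\theta}{N}}\Big]\le\exp(-\theta). \tag{20}$$

Let $D_i=2^{1-2^i}D$, and let $I$ be the first index with $D_I\le\varepsilon/64$. Then $2^I=O(\log(1/\varepsilon))$. Put $X_0=\{x_0\}$. For $1\le i\le I$, let $X_i$ be a $D_i$-net of the ball, contained in the ball, with $|X_i|\le(3D/D_i)^n\le4^{n2^i}$. Assign to each $x\in X_i$ a point $x'\in X_{i-1}$ with $\|x-x'\|\le D_{i-1}$. Let $\mathcal U$ be a $1/2$-net of the unit sphere with $|\mathcal U|\le5^n$.

Write $e=\nabla f_N-\nabla f$. For $x\in X_i$ and $v\in\mathcal U$, Assumptions A1 and A3 show that $\langle v,e(x)-e(x')\rangle$ is an average of the kind considered in (20), with $B=2D_{i-1}$. Use $\theta_i=5n2^i$. The probabilities of failure, summed over all $i$, $x$, and $v$, total less than $0.01$. Outside that event,
$$\|e(x)-e(x')\|\le\frac{4D_{i-1}\theta_i}{LN}+8\sqrt{\frac{\sigma\theta_i}{N}}\qquad(x\in X_i,\ 1\le i\le I).$$

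By Chebyshev's inequality, $\|e(x_0)\|\le5\sigma/\sqrt N$ with probability at least $0.96$. The map $e$ is $2$-Lipschitz. Moreover,
$$\sum_iD_{i-1}\theta_i=O(Dn),\qquad\sum_i\sqrt{\theta_i}=O\big(\sqrt{n\log(1/\varepsilon)}\big).$$
Join any point of the ball to a nearest point of $X_I$, and follow the assigned points down to $x_0$. This gives, with an absolute constant $C$,
$$\|e(x)\|\le\frac{\varepsilon}{32}+C\Big(\frac{n}{\varepsilon LN}+\sqrt{\frac{\sigma n\log(1/\varepsilon)}{N}}\Big).$$
For large $C_2$, the right side is at most $\varepsilon/8$. □

The method that matches Theorem 3.1 never changes its sample size.

**Theorem 4.1.** *Let $N=\min\{\underline N,N^\sharp\}$ and $x_{k+1}=x_k+d_N(x_k)$. With probability at least $0.9$, there is an index $k\le80\varepsilon^{-2}$ with $\|d_N(x_k)\|\le\varepsilon/2$, and the first such index satisfies $\|d_{\underline N}(x_k)\|\le\varepsilon$. On that event, the corresponding run of Algorithm* 2.1 *has $W\le80\varepsilon^{-2}\min\{\underline N,N^\sharp\}$.*

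*Proof.* Write $d^k=d_N(x_k)$. The characterization of the projection gives
$$\langle\nabla f_N(x_k),d^k\rangle\le-\|d^k\|^2.$$

Suppose first that $N=\underline N$. By A1, each step reduces $f_N$ by at least $\|d^k\|^2/2$. By A2 and Markov's inequality, the total reduction is at most $10$ with probability at least $0.9$. In that case at most $80\varepsilon^{-2}$ steps have $\|d^k\|>\varepsilon/2$.

Suppose now that $N=N^\sharp<\underline N$. With probability at least $0.9$, the conclusion of Lemma 4.1 holds for both $N$ and $\underline N$. If $\|x_k-x_0\|\le D$ and $\|d^k\|>\varepsilon/2$, then
$$f(x_k)-f(x_{k+1})\ge\tfrac12\|d^k\|^2-\tfrac\varepsilon8\|d^k\|\ge\tfrac\varepsilon8\|d^k\|.$$
Recall that $f(x_0)-\inf_\Omega f\le1$. By induction, up to the first index with $\|d^k\|\le\varepsilon/2$, the path has length at most $8/\varepsilon=D$ and so stays in the ball. That index is therefore at most $16\varepsilon^{-2}$. Since $P_\Omega$ is nonexpansive, it satisfies $\|d_{\underline N}(x_k)\|\le\varepsilon/2+\varepsilon/4$. □

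To compare the bounds, let $\mathcal W$ be the infimum of the numbers $w$ such that, for every problem in $\mathcal P$, there is an event of probability at least $1/2$ on which some run has $W\le w$. This is the worst-case work of the best schedule, chosen with hindsight.

**Corollary 4.1.** *Under* (3),
$$c^2\varepsilon^{-2}\min\{\underline N,N^*\}\le\mathcal W\le80\varepsilon^{-2}\min\{\underline N,N^\sharp\},$$
*and $N^\sharp/N^*=O(\ell\log(1/\varepsilon))$. If in addition $\sigma\le(\varepsilon/n)^a$ for some $a>0$, then*
$$\mathcal W=\Theta\Big(\frac1{\varepsilon^2}\min\Big\{\underline N,\ \frac{n}{\varepsilon^2\log(1/\sigma)}\Big\}\Big),$$
*with constants that depend only on $\kappa$ and $a$.*

*Proof.* The first assertions follow from Theorems 3.1 and 4.1, from (19), and from $N^*\ge1$. Under the additional hypothesis,
$$\log(1/\sigma)\le\ell\le(1+1/a)\log(1/\sigma),\qquad\log(1/\varepsilon)\le a^{-1}\log(1/\sigma).$$
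Since $\sigma\log^2(1/\sigma)$ is bounded on $(0,1]$, both $N^*$ and $N^\sharp$ are of order $n/(\varepsilon^2\log(1/\sigma))$. □

**Corollary 4.2.** *Suppose that* (3) *holds and $\underline N\le N^*$. On the problem of Theorem* 3.1, *with probability at least $0.8$, every run of Algorithm* 2.1 *needs at least $c^2/80$ times the work of the unit-step PG method applied to $f_{\underline N}$. This includes the IR algorithm of* [5] *with nested samples and projected gradient directions, whatever its feasibility measure and restoration rule.*

*Proof.* The first case in the proof of Theorem 4.1 applies to any finite $\underline N$. It bounds the work of PG by $80\varepsilon^{-2}\underline N$ with probability at least $0.9$. Combine this with Theorem 3.1. □

## 5. Concluding remarks

In the range (3), and up to the factors in Corollary 4.1, the only saving that a nested schedule can guarantee comes from replacing an unnecessarily large $\underline N$ by a fixed size near $N^*$. Adapting the size during the run, in either direction, adds nothing to the worst-case order. This does not conflict with the savings observed in [5]: our example is adversarial, and its constants are large.

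The proof uses nested samples, gradient directions, steplengths bounded above and away from zero, and exact arithmetic. It does not cover control variates, random perturbations, or the general gradient-related directions of [5, Lemma 3.1]. An IR method with a substantially better guarantee must therefore change one of these features. Renewing the sample is the simplest such change.

Two questions remain open here. One is the logarithmic gap in Corollary 4.1 when $\sigma$ is not small. The other concerns uniformly bounded gradient errors with variance of order one. In that case, for $\underline N=\infty$ and apart from logarithms, our bounds place the optimal work between $n\varepsilon^{-3}$ and $n\varepsilon^{-4}$.
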